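# Adaptive Reductions Cannot Base Random Number Partitioning on NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that no randomized black-box reduction, however adaptive, derives the average-case hardness of number partitioning from NP-hardness, unless the polynomial hierarchy collapses. This holds for discrepancy as small as $2^{-n/16}$, whereas the optimum is about $2^{-n}$. We obtain the same barrier for dense subset sum, including Ajtai's function on binary inputs, and for the symmetric binary perceptron with up to $n^{1/5}$ constraints. Earlier barriers of this kind for these problems required few rounds of adaptivity. Our proof starts from the statistically undetectable backdoors of Bogdanov, Rosen, and Vafa. Undetectability can be certified one instance at a time, and this certifies the number of solutions.

## 1 Introduction

Given $n$ independent standard Gaussians, there is usually a choice of signs that makes their sum as small as roughly $2^{-n}$ [KKLO86]. The best known efficient algorithm reaches only $2^{-O(\log^2 n)}$ [KK82]. Similar gaps appear for the binary perceptron and for random subset sum, where they underlie hash functions [IN96, Ajt96].

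Gamarnik [Gam21] singled out worst-case to average-case reductions as the ideal evidence that such gaps are real. Vafa and Vaikuntanathan [VV25] gave such reductions from approximate lattice problems, which are not believed to be NP-hard. Yet partitioning and subset sum are themselves NP-complete, and the hope of transferring this hardness to random instances goes back to knapsack cryptography [MH78].

Bogdanov and Trevisan [BT06] showed that *non-adaptive* reductions cannot make this transfer unless the polynomial hierarchy collapses. They left adaptive reductions open. The gap matters, because the reductions from lattice search problems are adaptive: they use each answer to build the next query [Ajt96, MR07]. This leads to our question:

> *Can an adaptive reduction show that random instances of these problems are NP-hard?*

### 1.1 Our Results

We give a negative answer for two families of search problems.

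- **Symmetric binary perceptron.** Given $\mathbf A\sim\mathcal N(0,1)^{m\times n}$, find $\mathbf z\in\{\pm1\}^n$ with $\|\mathbf{Az}\|_\infty\le\kappa\sqrt n$. The case $m=1$ is *number partitioning*. Solutions exist down to $\kappa\approx2^{-n/m}$.
- **Subset sum over $G=\mathbb Z_M^m$.** Given uniform $a_1,\dots,a_n\in G$ and a target $t\in G$, find $\mathbf x\in\{0,1\}^n$ with $\sum_jx_ja_j=t$.

A language *reduces to a problem on average* if a randomized polynomial-time algorithm decides it given any oracle that solves all but an $n^{-c}$ fraction of the instances (Definition 2). The constant $c$ is arbitrary. The queries may be fully adaptive, of different sizes, and distributed in any way.

**Theorem 1 (Number partitioning).** *Let $m$ be constant and $\kappa\ge2^{-n/(16m)}$. Every language that reduces to the perceptron problem on average is in $\mathsf{AM}\cap\mathsf{coAM}$.*

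**Theorem 2 (Many constraints).** *The same holds for all $m\le n^{1/5}$ and $\kappa\ge2^{-\sqrt n/(20m)}$.*

**Theorem 3 (Subset sum).** *The same holds for subset sum with $|G|\le2^{n/16}$ and any distribution of the target. It also holds for finding collisions of $\mathbf x\mapsto\sum_jx_ja_j$.*

The theorems are unconditional. If any of these problems were NP-hard on average, then $\mathsf{coNP}\subseteq\mathsf{AM}$, and the polynomial hierarchy would collapse [BHZ87].

### 1.2 Interpretations

The lattice-based hardness of number partitioning begins at $\kappa=2^{-\log^{3+\varepsilon}n}$, and that of the perceptron begins at inverse-polynomial $\kappa$ [VV25]. Both lie well inside our ranges, the latter when $n\ge m^5$. There, the lattice assumption cannot be replaced by $\mathsf{NP}\not\subseteq\mathsf{BPP}$ through a black-box reduction, barring a collapse. Theorem 3 says the same about the functions of Impagliazzo and Naor [IN96] and Ajtai [Ajt96] whenever they compress by a factor of at least 16.

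Our results have three limits. They leave a constant factor in the exponent between Theorem 1 and the statistical threshold. They do not cover the perceptron with $m=\Theta(n)$. They also concern only classical reductions that use the solver as an oracle.

### 1.3 Related Work

**Limited adaptivity.** Feigenbaum and Fortnow [FF93], Bogdanov and Trevisan [BT06], and Akavia et al. [AGGM06] rule out non-adaptive reductions in great generality. Haitner, Mahmoody, and Xiao [HMX10] treat collision finding and obtain a collapse from constantly many rounds of adaptivity. For unrestricted adaptivity, Mahmoody and Xiao [MX10] derive an instance checker for SAT, which is not known to imply a collapse.

**Full adaptivity.** Two works are closest to ours. Bogdanov and Brzuska [BB15] handle the inversion of *size-verifiable* functions, for which the size of every preimage set can be certified. Liu [Liu18] extends their argument to samplers with certifiable probabilities. He applies it to discrete Gaussian sampling and to search SIVP with approximation factor $\omega(n\log n)$. Our Lemma 2 is a variant of their counting argument.

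Neither result applies directly here. The number of Boolean solutions of an arbitrary instance is NP-hard to approximate, and wide discrete Gaussians are not Boolean. Our contribution is a way to certify Boolean solution counts on almost all instances, together with a certifiable rule for refusing the rest.

**Planting and certification.** The planting identity and the second-moment argument of Section 5 are adapted from Bogdanov, Rosen, and Vafa [BRV26], who use them to backdoor neural networks. Section 6 adapts the decoding game of Goldreich and Goldwasser [GG00], and its Voronoi-cell analysis by Chung et al. [CDLP13], from lattices to group characters. The certificates of [Ven22, BR23] concern the opposite regime, in which there are no solutions.

## 2 Overview of Our Construction

A reduction has to work with every solver, so we may choose the solver. Ours either refuses or returns a uniformly random solution. We then give an Arthur–Merlin protocol for the probability that the reduction accepts.

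### 2.1 Counting Backdoored Transcripts

Merlin cannot simply supply the answers. He sees the coins of the reduction and has exponentially many solutions to choose from. Instead he should *count* the accepting transcripts. An answer to the query $\mathbf A$ must then be weighted by $1/N(\mathbf A)$, where $N(\mathbf A)$ is the number of solutions. Arthur does not know this number.

The backdoor sampler of [BRV26] picks the solution first and the instance second. Its density relative to the honest distribution is $N(\mathbf A)/\mathbb E[N]$, so in effect it gives every solution the known weight $1/\mathbb E[N]$. Arthur can therefore count backdoored transcripts. If $N$ is concentrated, the backdoor is undetectable, and he is also counting honest transcripts.

### 2.2 Certifying Concentration

There are two obstacles. The reduction may ask about atypical matrices, for which $N$ is far from its mean. Even on Gaussian matrices, the backdoor can be detected with advantage about $\sqrt{m/n}$ [BRV26], which is too large for a long sequence of queries.

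One test removes both obstacles. Split the columns into $\sqrt n$ blocks. For a block $\mathbf C$, plant a backdoor by choosing $\mathbf z$ and appending the column $-\mathbf{Cz}$. The divergence of this column from a Gaussian is an explicit quantity minus an entropy, so it can be certified from above and from below. A second-moment bound shows that it is small for most blocks.

Conversely, on *any* block where the divergence is small, all Fourier coefficients of $\mathbf{Cz}$ away from the origin are at most $1/2$. Fourier coefficients multiply across blocks. Only a neighborhood of the origin survives, and Arthur can integrate over it himself. The solver refuses when the test fails.

### 2.3 Exponentially Small Discrepancy

A block of $\sqrt n$ columns supports only about $\sqrt n$ bits of precision. For Theorems 1 and 3 we plant a *frequency* instead of a solution. If a noisy copy of a random frequency can be decoded, then the sum of all nontrivial Fourier coefficients is small. This test needs no blocks.

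## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $H$ for Shannon entropy in bits. Kullback–Leibler divergence is measured in nats. Inequalities involving $n$ are meant for sufficiently large $n$. Real inputs are given with $n^2$ bits on each side of the binary point. This truncation changes the rounded matrices below with only negligible probability, and we suppress it.

### 3.1 Arthur–Merlin Protocols

Constant-round public-coin protocols define the class $\mathsf{AM}$ [BM88], and repetition makes their error exponentially small. We use two further results.

- **Set lower bounds [GS86].** Given a nondeterministic circuit recognizing a set $S$ and a number $K$, there is an $\mathsf{AM}$ protocol that accepts when $|S|\ge K$ and rejects when $|S|\le0.9K$.
- **Entropy difference [GV99].** Given two sampling circuits whose output entropies differ by at least 1, deciding which entropy is larger is in $\mathsf{AM}\cap\mathsf{coAM}$.

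**Definition 1.** A real function $f$ is *estimable* if the following promise problem is in $\mathsf{AM}$. On input $(q,v,1^K)$, accept if $|v-f(q)|\le1/K$ and reject if $|v-f(q)|\ge2/K$.

**Lemma 1.** *The following functions are estimable.*

1. *Any function that can be approximated to within $1/K$ in randomized time $\mathrm{poly}(|q|,K)$.*
2. *The entropy of a distribution on $\mathrm{poly}(|q|)$ bits that can be sampled to within statistical distance $2^{-K}$ in time $\mathrm{poly}(|q|,K)$.*
3. *Any efficiently computable, $\mathrm{poly}(|q|)$-Lipschitz function of polynomially many estimable values.*

*Proof.* In the first case Arthur needs no help. In the second, take a sampler accurate enough to change the entropy by at most $1/(100K)$. Compare $10K$ independent copies of it with uniform strings of lengths $\lfloor10Kv\rfloor\pm15$, padding both sides with uniform bits if a length is negative. In the third, Merlin sends sufficiently fine estimates of the arguments and proves them in parallel. ∎

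### 3.2 Reductions

**Definition 2.** Fix a search problem with instance distributions $(\mathcal D_n)$. A *$(c,n_0)$-solver* is a function that, for every $n\ge n_0$, solves an instance drawn from $\mathcal D_n$ with probability at least $1-n^{-c}$.

A language $L$ *reduces to the problem on average* if there are constants $c,n_0$ and a probabilistic polynomial-time (p.p.t.) oracle algorithm that, with any $(c,n_0)$-solver, decides $L$ on every input with probability at least $2/3$. To avoid vacuity, we require that some $(c,n_0)$-solver exists.

### 3.3 Rounded Gaussians

Let $b$ be the integer nearest to a sample from $\mathcal N(0,Q^2)$, where $Q\ge n^3$. Poisson summation gives

$$\mathbb E\,e^{2\pi iwb}=\sum_{l\in\mathbb Z}e^{-2\pi^2Q^2(w+l)^2}\,\frac{\sin\pi(w+l)}{\pi(w+l)}.$$

Hence

$$\bigl|\mathbb E\,e^{2\pi iwb}\bigr|\le e^{-2\pi^2Q^2w^2}+e^{-Q^2}\qquad\text{for }|w|\le\tfrac12.\tag{1}$$

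Integrating the $s$-th power of (1) shows that, for $1\le s\le n$ independent copies,

$$\Pr(b_1+\dots+b_s=0)\le(1+1/n)\,(2\pi sQ^2)^{-1/2}.\tag{2}$$

## 4 Simulating Adaptive Reductions

Consider a search problem whose solutions are efficiently checkable. An instance $q$ has $N(q)$ solutions, all in $\{0,1\}^n$ for some $n\le|q|$.

**Definition 3.** A *gate* is a pair of functions $g_T(q)\in[0,1]$ and $\lambda_T(q)\in[0,n]$, defined for $T\ge100$ and estimable as functions of $(q,1^T)$, such that

$$g_T(q)>0\quad\Longrightarrow\quad N(q)>0\ \text{ and }\ |\log_2N(q)-\lambda_T(q)|\le1/T.$$

The associated oracle $\mathcal O_T$ returns a uniformly random solution with probability $g_T(q)$, and $\bot$ otherwise. It uses fresh randomness on every call.

**Lemma 2.** *Let $\mathcal R$ be a p.p.t. algorithm that makes at most $\tau=\mathrm{poly}(|u|)$ queries on input $u$, and let $T=1000\tau$. If $\mathcal R^{\mathcal O_T}$ decides $L$ with probability at least $0.66$, then $L\in\mathsf{AM}\cap\mathsf{coAM}$.*

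*Proof.* We may assume that $\mathcal R$ makes exactly $\tau$ queries, each of length at most $s$, and uses exactly $s$ coins.

Amplify the protocols for $g_T$ and $\lambda_T$ with $K=T$. By a union bound, with probability $0.99$ a single random string works for all queries of length at most $s$ and all claimed values in $\frac1T\mathbb Z\cap[0,s]$. Arthur sends this string first; suppose that it works. Call a value *accepted* if Merlin has a response that makes the corresponding protocol accept. This is an NP predicate. Each query has accepted values $\hat g\in[0,1]$ and $\hat\lambda$, and all accepted values are within $2/T$ of the truth.

Let $W=T2^s$. Define

$$\mathrm{wt}(q,\bot)=\frac1W\max_{\hat g}\bigl\lfloor W(1-\hat g)\bigr\rfloor,\qquad \mathrm{wt}(q,\mathbf x)=\frac1W\max_{\hat g,\hat\lambda}\bigl\lfloor W(\hat g-2/T)^+\,2^{-\hat\lambda}\bigr\rfloor,$$

where $\mathbf x$ is a solution and the maxima range over accepted values.

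The weight of $\bot$ is within $3/T$ of $1-g_T(q)$. If $g_T(q)=0$, every solution has weight zero. Otherwise all solutions have equal weight, $N(q)2^{-\hat\lambda}$ is within $3/T$ of 1, and $(\hat g-2/T)^+\in[g_T(q)-4/T,\,g_T(q)]$. The total weight of the solutions is then within $8/T$ of $g_T(q)$. So for *every* query, the weights are within $\ell_1$ distance $11/T$ of the answer distribution of $\mathcal O_T$.

Let $S$ be the set of tuples $(\omega,\alpha_1,i_1,\dots,\alpha_\tau,i_\tau)$ such that:

- with coins $\omega$ and answers $\alpha_1,\dots,\alpha_\tau$, the algorithm asks queries $q_1,\dots,q_\tau$ and accepts;
- each $\alpha_j$ is $\bot$ or a solution of $q_j$;
- each $i_j$ is an integer with $1\le i_j\le W\cdot\mathrm{wt}(q_j,\alpha_j)$.

Membership in $S$ is an NP predicate, since a witness can include the accepted values and Merlin's responses. Replacing weights by probabilities one query at a time gives

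$$\left|\frac{|S|}{2^sW^\tau}-\Pr(\mathcal R^{\mathcal O_T}\text{ accepts})\right|\le(1+11/T)^\tau-1<0.02.$$

The normalized size of $S$ is thus at least $0.64$ for $u\in L$ and at most $0.36$ otherwise. The set lower bound protocol puts $L$ in $\mathsf{AM}$. Counting rejecting transcripts does the same for the complement. ∎

**Lemma 3.** *Let $\Pi$ be a distributional search problem with instances of $\mathrm{poly}(n)$ bits, and let $\mathcal O_T$ come from a gate, possibly for another problem. Suppose there are a p.p.t. oracle algorithm $\mathcal S$ and a set of typical instances, of probability $1-\mathrm{negl}(n)$, such that for every $T$, the algorithm $\mathcal S^{\mathcal O_T}$ solves each typical instance with probability at least $1-2^{-n}$. Then every language that reduces to $\Pi$ on average is in $\mathsf{AM}\cap\mathsf{coAM}$.*

*Proof.* Let the reduction have constants $c,n_0$, and let $n_1$ be a large constant. Define a random function as follows. On sizes below $n_1$ it agrees with a fixed solver, which takes a finite table. On each larger instance its value is an independent run of $\mathcal S^{\mathcal O_T}$.

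For $n\ge n_1$, atypical instances have mass at most $n^{-c}/2$. By Markov's inequality, the mass of typical instances on which the function fails exceeds $n^{-c}/2$ with probability at most $2n^c2^{-n}$. These probabilities sum to at most $0.01$. So for every $T$, the function is a $(c,n_0)$-solver with probability at least $0.99$, and the reduction is correct with probability at least $0.66$.

Sample the function lazily, remembering past answers. This gives a p.p.t. algorithm with oracle $\mathcal O_T$ whose query bound does not depend on $T$. Now apply Lemma 2. ∎

## 5 Certified Counting for Gaussian Matrices

In this section we prove Theorem 2. Throughout, $m\le n^{1/5}$, $Q\ge n^3$, and

$$k=\lfloor\sqrt n\rfloor,\qquad r=\frac1{Q\sqrt k}.$$

Round the entries of $Q\mathbf A$ to the nearest integers to get a matrix $\mathbf B$ with columns $\mathbf b_j$. We look for $\mathbf x\in\{0,1\}^n$ with

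$$\mathbf{Bx}=\lfloor\mathbf{B1}/2\rfloor.\tag{3}$$

For such an $\mathbf x$, the vector $\mathbf z=2\mathbf x-\mathbf 1$ has $\|\mathbf{Bz}\|_\infty\le1$, so $\|\mathbf{Az}\|_\infty\le n/Q$.

Let $N(\mathbf B)$ count the solutions of (3), and let $\mathbf p=\mathbf{B1}\bmod2\in\{0,1\}^m$. Fourier inversion gives

$$\frac{N(\mathbf B)}{2^n}=\int_{[-\frac12,\frac12]^m}\cos(\pi\langle\mathbf w,\mathbf p\rangle)\prod_{j=1}^n\cos(\pi\langle\mathbf w,\mathbf b_j\rangle)\,d\mathbf w.\tag{4}$$

Let $I$ be the part of this integral over $\|\mathbf w\|\le r$. Let $J$ be the integral of $\prod_j|\cos(\pi\langle\mathbf w,\mathbf b_j\rangle)|$ over the rest of the cube. Then $|2^{-n}N(\mathbf B)-I|\le J$.

### 5.1 Low Frequencies

Call $\mathbf B$ *regular* if $\|\mathbf b_j\|\le Qn^{1/8}$ for all $j$ and $\mathbf{BB}^\top\succeq(nQ^2/2)\mathbf I$. This can be checked efficiently. By the standard tail bounds for Gaussian norms and singular values, it fails for Gaussian $\mathbf A$ with negligible probability.

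**Lemma 4.** *For regular $\mathbf B$ we have $I\ge\frac12(nQ)^{-m}$. Moreover, $\log_2I$ can be approximated to within $1/K$ in randomized time polynomial in $K$ and the input length.*

*Proof.* Let $\mathbf w\sim\mathcal N(\mathbf 0,(\pi^2\mathbf{BB}^\top)^{-1})$ and $\theta_j=\pi\langle\mathbf w,\mathbf b_j\rangle$. Then $I=I_0\cdot\mathbb E[F]$, where

$$I_0=\frac{(2/\pi)^{m/2}}{\sqrt{\det\mathbf{BB}^\top}},\qquad F=\mathbb 1(\|\mathbf w\|\le r)\,\cos(\pi\langle\mathbf w,\mathbf p\rangle)\prod_je^{\theta_j^2/2}\cos\theta_j.$$

The eigenvalues of $\mathbf{BB}^\top$ are at most $n^{5/4}Q^2$, so $I_0\ge(nQ)^{-m}$.

If $\|\mathbf w\|\le r$, then $|\theta_j|=O(n^{-1/8})$ and $\langle\mathbf w,\mathbf p\rangle=o(1)$. In this range $1-\theta^4/4\le e^{\theta^2/2}\cos\theta\le1$, so $F\in[0,1]$.

Each $\theta_j$ has variance $\mathbf b_j^\top(\mathbf{BB}^\top)^{-1}\mathbf b_j\le2n^{-3/4}$. Hence $\mathbb E\sum_j\theta_j^4\le12n^{-1/2}$. Also $\mathbb E\|\mathbf w\|^2\le m/(nQ^2)=o(r^2)$. It follows that $\mathbb E[F]=1-o(1)\ge\frac12$. Averaging $O(K^2)$ samples of $F$ gives the approximation. ∎

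### 5.2 Planting a Backdoor in a Block

For $\mathbf C\in\mathbb Z^{m\times k}$, let $\mu$ be the law of $\mathbf{Cz}$ for uniform $\mathbf z\in\{\pm1\}^k$. It is supported on the coset $\mathbf{C1}+2\mathbb Z^m$. On that coset define the reference distribution

$$\gamma(\mathbf y)=e^{-\|\mathbf y\|^2/2V}/Z,\qquad V=(1+1/n)kQ^2.$$

The *detectability* of the block is $D(\mathbf C)=\mathrm{KL}(\mu\,\|\,\gamma)$.

For an integer $c$, Poisson summation gives

$$\sum_{y\in c+2\mathbb Z}e^{-y^2/2V}e^{i\pi wy}=\sqrt{\pi V/2}\,\sum_{l\in\mathbb Z}(-1)^{lc}e^{-\pi^2V(w+l)^2/2}.\tag{5}$$

In particular, $Z$ is efficiently computable and is within a factor $1\pm1/n$ of $(\pi V/2)^{m/2}$. Since

$$D(\mathbf C)=\ln Z+\frac{\|\mathbf C\|_F^2}{2V}-H(\mathbf{Cz})\ln2,$$

Lemma 1 shows that $D$ is estimable.

**Lemma 5.** *If $D(\mathbf C)\le1/10$, then every $\mathbf w\in[-\frac12,\frac12]^m$ with $\|\mathbf w\|\ge r$ satisfies $\prod_{j\le k}|\cos(\pi\langle\mathbf w,\mathbf c_j\rangle)|\le\frac12$.*

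*Proof.* The product equals $|\mathbb E_\mu e^{i\pi\langle\mathbf w,\mathbf y\rangle}|$. By Pinsker's inequality, replacing $\mu$ by $\gamma$ changes it by at most $\sqrt{2D(\mathbf C)}<0.45$. By (5), its value under $\gamma$ is at most $e^{-\pi^2V\|\mathbf w\|^2/2}+o(1)$. This is less than $0.01$ because $Vr^2\ge1$. ∎

### 5.3 Most Blocks Hide Their Backdoor

**Proposition 6.** *Suppose $(nQ)^m\le2^{k/10}$. If the entries of $\mathbf C$ are independent rounded $\mathcal N(0,Q^2)$ variables, then $\mathbb E[D(\mathbf C)]=o(1)$.*

*Proof.* For uniform $\mathbf z$, the likelihood ratio is a normalized count of solutions:

$$X=\frac{\mu(\mathbf{Cz})}{\gamma(\mathbf{Cz})}=Z\,e^{\|\mathbf{Cz}\|^2/2V}\cdot2^{-k}\sum_{\mathbf z'\in\{\pm1\}^k}\mathbb 1(\mathbf{Cz}'=\mathbf{Cz}).$$

Write $X=X_0+X_1$, where $X_0$ is the term $\mathbf z'=\mathbf z$. By Jensen's inequality,

$$\mathbb E[D(\mathbf C)]=\mathbb E\ln X\le2\ln\Bigl(\mathbb E\sqrt{X_0}+\sqrt{\mathbb E X_1}\Bigr).\tag{6}$$

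A signed sum $y$ of $k-s$ entries of one row is within $k/2$ of $Qy'$, where $y'\sim\mathcal N(0,k-s)$. Hence $y^2\le(1+1/n)Q^2y'^2+(n+1)k^2/4$, and

$$e^{y^2/2V}\le(1+1/n)\,e^{y'^2/2k}.\tag{7}$$

Taking $s=0$ in (7) and using $Z\le(nQ)^m$, we get

$$\mathbb E\sqrt{X_0}\le2^{-k/2}(nQ)^{m/2}2^m=o(1).$$

Now suppose that $\mathbf z$ and $\mathbf z'$ differ in $s\ge1$ positions. The event $\mathbf{Cz}=\mathbf{Cz}'$ says that the signed sum of those $s$ columns vanishes. On this event $\mathbf{Cz}$ is the signed sum of the other $k-s$ columns, which is independent of the event. We have $\mathbb E\,e^{y'^2/2k}=\sqrt{k/s}$. By (2) and (7), each row therefore contributes a factor of at most

$$\bigl(1+O(1/n)\bigr)\cdot\sqrt{\frac{\pi kQ^2}2}\cdot\frac1{\sqrt{2\pi sQ^2}}\cdot\sqrt{\frac ks}=\bigl(1+O(1/n)\bigr)\frac k{2s}.$$

It follows that

$$\mathbb E X_1\le(1+o(1))\;\mathbb E_{s\sim\mathrm{Bin}(k,1/2)}\bigl[\mathbb 1(s\ge1)\,(k/2s)^m\bigr].$$

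Put $\rho=1-2s/k$. The terms with $\rho>\frac12$ contribute at most $k^me^{-k/8}=o(1)$. For the others, $(k/2s)^m=(1-\rho)^{-m}\le e^{2m|\rho|}$. Since $\sqrt k\rho$ is 1-subgaussian and $m=o(\sqrt k)$, we have $\mathbb E\,e^{2m|\rho|}=1+o(1)$. Substituting into (6) finishes the proof. ∎

### 5.4 Putting It All Together

*Proof of Theorem 2.* Take $Q=n^3\,2^{\lceil\sqrt n/(20m)\rceil}$. Then $n/Q\le\kappa$ and $(nQ)^m\le2^{k/10}$.

Split the first $k^2$ columns of $\mathbf B$ into blocks $\mathbf C_1,\dots,\mathbf C_k$, and let

$$\bar D=\frac1k\sum_{i=1}^k\min\{D(\mathbf C_i),1\}.$$

Suppose that $\mathbf B$ is regular and $\bar D<1/20$. At least half of the blocks then satisfy the hypothesis of Lemma 5, so $J\le2^{-k/2}$. By Lemma 4,

$$\left|\frac{N(\mathbf B)}{2^nI}-1\right|\le2^{1-0.4k}\le\tfrac12\cdot2^{-k/3}.\tag{8}$$

> **Gate for equation (3).**
>
> 1. If $\mathbf B$ is not regular, set $g_T=\lambda_T=0$.
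> 2. Otherwise, if $2^{k/3}\le T$ or $n$ is below an absolute constant, compute $N=N(\mathbf B)$ exactly. Set $g_T=\mathbb 1(N>0)$ and $\lambda_T=\log_2\max\{N,1\}$.
> 3. Otherwise set $g_T=2-40\bar D$, clipped to $[0,1]$, and $\lambda_T=n+\log_2I$, clipped to $[0,n]$.

In Step 2, dynamic programming over partial sums takes time $(nQ)^{O(m)}\le2^{O(k)}\le\mathrm{poly}(T)$. In Step 3, both functions are estimable by Lemmas 1 and 4, and (8) gives the accuracy required by Definition 3. So this is a gate.

Call $\mathbf A$ typical if $\mathbf B$ is regular and $\bar D\le1/40$. The blocks are independent. By Proposition 6 and Hoeffding's inequality, $\mathbf A$ is typical except with negligible probability. For typical $\mathbf A$, (8) gives $N(\mathbf B)>0$, so $g_T=1$ for every $T$. A single oracle call solves the instance, and Lemma 3 applies. ∎

## 6 Reaching Exponentially Small Discrepancy

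We first prove Theorem 3 and then deduce Theorem 1 from it. Fix $\mathbf a=(a_1,\dots,a_n)\in G^n$, where $G=\mathbb Z_M^m$. For $w\in G$ define

$$\mathbf u_w=\bigl(e^{2\pi i\langle w,a_j\rangle/M}\bigr)_{j\le n}\in\mathbb C^n,\qquad\Delta(w)=\sum_j(1-\operatorname{Re}u_{w,j})=\tfrac12\|\mathbf u_w-\mathbf u_0\|^2.$$

We identify $\mathbb C^n$ with $\mathbb R^{2n}$. A complex number $u$ of modulus 1 satisfies $|(1+u)/2|\le e^{-(1-\operatorname{Re}u)/4}$. By Fourier inversion on $G$, the number $N(\mathbf a,t)$ of solutions therefore satisfies

$$\left|\frac{|G|\,N(\mathbf a,t)}{2^n}-1\right|\le\sum_{w\ne0}e^{-\Delta(w)/4}\qquad\text{for every }t\in G.\tag{9}$$

### 6.1 Planting a Frequency

> **Planted frequency experiment.**
>
> 1. Choose $w\in G$ uniformly and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,5\mathbf I_{2n})$.
> 2. Let $\mathbf Y=\mathbf u_w+\boldsymbol\xi$.
> 3. Clip each real coordinate of $\mathbf Y$ to $[-n,n]$ and round it to the nearest multiple of $1/n$. Call the result $\bar{\mathbf Y}$.

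Let $h(\mathbf a)=H(w\mid\bar{\mathbf Y})=H(w,\bar{\mathbf Y})-H(\bar{\mathbf Y})$. By Lemma 1, $h$ is estimable.

**Proposition 7.** *Every $\mathbf a$ with $h(\mathbf a)\le1/100$ satisfies $\sum_{w\ne0}e^{-\Delta(w)/4}\le2h(\mathbf a)$.*

*Proof.* Let $\mathcal V_w$ be the set of points strictly closer to $\mathbf u_w$ than to $\mathbf u_v$ for all $v\ne w$. These cells are disjoint. Coordinatewise multiplication by $\mathbf u_v$ is an isometry that preserves the law of $\boldsymbol\xi$ and maps $\mathcal V_w$ to $\mathcal V_{w+v}$. So $P=\Pr(\mathbf u_w+\boldsymbol\xi\in\mathcal V_w)$ does not depend on $w$.

If $\mathbf Y\notin\mathcal V_w$, the posterior probability of the true $w$ is at most $1/2$. Hence

$$1-P\le H(w\mid\mathbf Y)\le h(\mathbf a).$$

By symmetry and disjointness,

$$\sum_{w\ne0}\Pr(\mathbf u_w+\boldsymbol\xi\in\mathcal V_0)=\sum_{w\ne0}\Pr(\mathbf u_0+\boldsymbol\xi\in\mathcal V_{-w})\le1-P.\tag{10}$$

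We bound each term from below. Let $E$ be the event $\mathbf u_0+\boldsymbol\xi\in\mathcal V_0$, let $\boldsymbol\eta=\mathbb E[\boldsymbol\xi\mid E]$, and let $\mathbf d=\mathbf u_w-\mathbf u_0$. A Gaussian change of measure and Jensen's inequality give

$$\Pr(\mathbf u_w+\boldsymbol\xi\in\mathcal V_0)=\mathbb E\Bigl[\mathbb 1(E)\,e^{\langle\boldsymbol\xi,\mathbf d\rangle/5-\|\mathbf d\|^2/10}\Bigr]\ge P\,e^{\langle\boldsymbol\eta,\mathbf d\rangle/5-\Delta(w)/5}.$$

Complex conjugation maps $\mathbf u_v$ to $\mathbf u_{-v}$, so it preserves $E$. Thus $\boldsymbol\eta$ is real. Since $\boldsymbol\xi$ has mean zero, Cauchy–Schwarz on the complement of $E$ gives $|\eta_j|\le\sqrt{5(1-P)}/P\le1/4$. Consequently

$$\langle\boldsymbol\eta,\mathbf d\rangle=\sum_j\eta_j(\operatorname{Re}u_{w,j}-1)\ge-\Delta(w)/4.$$

Each term of (10) is therefore at least $Pe^{-\Delta(w)/4}$. The sum in the statement is at most $(1-P)/P\le2h(\mathbf a)$. ∎

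**Proposition 8.** *If $|G|\le2^{n/16}$ and $\mathbf a$ is uniform, then $h(\mathbf a)\le2^{-n/500}$ except with probability at most $2^{-n/500}$.*

*Proof.* Decode $\bar{\mathbf Y}$ to a nearest $\mathbf u_v$. Clipping occurs with probability $e^{-\Omega(n^2)}$, and otherwise $\|\bar{\mathbf Y}-\mathbf Y\|\le1$.

In the latter case, an error by $v\ne0$ requires the component of $\boldsymbol\xi$ along $\mathbf u_{w+v}-\mathbf u_w$ to be at least $x-1$, where $x=\sqrt{\Delta(v)/2}$. Since $((x-1)^+)^2\ge0.95x^2-19$, this has probability at most $7e^{-0.0475\Delta(v)}$. The bound is trivially valid when $\Delta(v)=0$.

For uniform $\mathbf a$ and $v\ne0$, the variables $\operatorname{Re}u_{v,j}$ are independent, lie in $[-1,1]$, and have mean zero. By convexity,

$$\mathbb E\,e^{-0.0475\Delta(v)}\le\Bigl(\frac{1+e^{-0.095}}2\Bigr)^n\le2^{-n/15}.$$

A union bound over $v$ shows that the average decoding error is $O(2^{-n/240})$. Fano's inequality then gives $\mathbb E[h(\mathbf a)]\le2^{-n/250}$. Markov's inequality completes the proof. ∎

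### 6.2 Subset Sum

*Proof of Theorem 3.* We use the following gate.

> **Gate for subset sum.**
>
> 1. If $2^{n/500}\le16T$, compute $N=N(\mathbf a,t)$ by enumeration. Set $g_T=\mathbb 1(N>0)$ and $\lambda_T=\log_2\max\{N,1\}$.
> 2. Otherwise set $g_T=2-16T\,h(\mathbf a)$, clipped to $[0,1]$, and $\lambda_T=n-\log_2|G|$.

Step 1 takes time $\mathrm{poly}(T)$. In Step 2, $g_T$ is estimable, and $g_T>0$ implies $h(\mathbf a)<1/(8T)$. By (9) and Proposition 7, $N(\mathbf a,t)$ is then within a factor $1\pm1/(4T)$ of $2^{\lambda_T}$. So Definition 3 is satisfied.

Call an instance typical if $h(\mathbf a)\le2^{-n/500}$. By Proposition 8, atypical instances have negligible probability. For typical $\mathbf a$, (9) and Proposition 7 give

$$\tfrac12\cdot2^n/|G|\le N(\mathbf a,t)\le2\cdot2^n/|G|\qquad\text{for every }t.\tag{11}$$

Hence $g_T=1$ for every target and every $T$, and one oracle call solves the instance.

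To find a collision, query the target $0$ twice. By (11), both answers equal $\mathbf 0$ with probability at most $(2|G|2^{-n})^2\le2^{-n}$. Any other answer collides with $\mathbf 0$. In both cases Lemma 3 applies. ∎

### 6.3 Number Partitioning

*Proof of Theorem 1.* Let $M=2^{\lfloor n/(16m)\rfloor}$ and $Q=nM$, and form $\mathbf B$ as in Section 5. Since $n/Q\le\kappa\sqrt n$, it suffices to solve (3).

Reduce (3) modulo $M$ and submit it $8n^{2m+1}$ times to the subset sum oracle of Section 6.2. Output any answer that satisfies (3) over the integers. For constant $m$ this takes polynomial time.

Call $\mathbf A$ typical if $\mathbf B$ is regular, $h(\mathbf B\bmod M)\le2^{-n/500}$, and $J\le\frac14(nQ)^{-m}$. The first condition fails with negligible probability. We check the other two.

By (1), every nontrivial Fourier coefficient of an entry of $\mathbf B\bmod M$ is at most $2e^{-2\pi^2n^2}$ in absolute value. So $\mathbf B\bmod M$ is negligibly close to uniform, and Proposition 8 gives the condition on $h$.

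For $J$, Cauchy–Schwarz and (1) give

$$\mathbb E\,|\cos(\pi\langle\mathbf w,\mathbf b_j\rangle)|\le\Bigl(\frac{1+e^{-2\pi^2Q^2\|\mathbf w\|^2}+me^{-Q^2}}2\Bigr)^{1/2}.$$

This is at most $1-n^{-1/2}$ when $\|\mathbf w\|\ge r$, and at most $0.71$ when $\|\mathbf w\|\ge1/Q$. The columns are independent, so

$$\mathbb E[J]\le(2/Q)^me^{-\sqrt n}+0.71^n=\mathrm{negl}(n)\cdot(nQ)^{-m},$$

where we used $(nQ)^m\le n^{2m}2^{n/16}$. Markov's inequality gives the condition on $J$.

Now fix a typical $\mathbf A$. By (4) and Lemma 4, equation (3) has at least

$$2^n(I-J)\ge\tfrac14\cdot2^n\,n^{-2m}M^{-m}$$

solutions over the integers. By (11), it has at most $2\cdot2^nM^{-m}$ solutions modulo $M$, and the oracle returns a uniform one. Each call therefore succeeds with probability at least $n^{-2m}/8$. All calls fail with probability at most $e^{-n}$, and Lemma 3 applies. ∎

## 7 Concluding Remarks

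Concentration of the number of solutions makes a planted solution statistically invisible. When that concentration can be certified, even an adaptive reduction to finding solutions decides only languages in $\mathsf{AM}\cap\mathsf{coAM}$. For number partitioning, this rules out black-box NP-hardness, barring a collapse, from the Karmarkar–Karp bound down to exponentially small discrepancy.

We have not optimized the constant $1/16$. Reaching the statistical threshold seems to need a new idea, because our estimates take absolute values of Fourier coefficients. The perceptron with $m=\Theta(n)$ poses a different difficulty, as Lemma 4 no longer controls the low frequencies. It also remains open whether problems without additive structure, such as random $k$-SAT, admit gates that accept almost every instance.

## References

- [AGGM06] A. Akavia, O. Goldreich, S. Goldwasser, D. Moshkovitz. On basing one-way functions on NP-hardness. STOC 2006.
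- [Ajt96] M. Ajtai. Generating hard instances of lattice problems. STOC 1996.
- [BB15] A. Bogdanov, C. Brzuska. On basing size-verifiable one-way functions on NP-hardness. TCC 2015.
- [BHZ87] R. Boppana, J. Håstad, S. Zachos. Does co-NP have short interactive proofs? *Inf. Process. Lett.*, 1987.
- [BM88] L. Babai, S. Moran. Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. *JCSS*, 1988.
- [BR23] A. Bogdanov, A. Rosen. Nondeterministic interactive refutations for nearest Boolean vector. ICALP 2023.
- [BRV26] A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
- [BT06] A. Bogdanov, L. Trevisan. On worst-case to average-case reductions for NP problems. *SIAM J. Comput.*, 2006.
- [CDLP13] K.-M. Chung, D. Dadush, F.-H. Liu, C. Peikert. On the lattice smoothing parameter problem. CCC 2013.
- [FF93] J. Feigenbaum, L. Fortnow. Random-self-reducibility of complete sets. *SIAM J. Comput.*, 1993.
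- [Gam21] D. Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. *PNAS*, 2021.
- [GG00] O. Goldreich, S. Goldwasser. On the limits of nonapproximability of lattice problems. *JCSS*, 2000.
- [GS86] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC 1986.
- [GV99] O. Goldreich, S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. CCC 1999.
- [HMX10] I. Haitner, M. Mahmoody, D. Xiao. A new sampling protocol and applications to basing cryptographic primitives on the hardness of NP. CCC 2010.
- [IN96] R. Impagliazzo, M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 1996.
- [KK82] N. Karmarkar, R. Karp. The differencing method of set partitioning. Technical report, UC Berkeley, 1982.
- [KKLO86] N. Karmarkar, R. Karp, G. Lueker, A. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*, 1986.
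- [Liu18] T. Liu. On basing search SIVP on NP-hardness. TCC 2018.
- [MH78] R. Merkle, M. Hellman. Hiding information and signatures in trapdoor knapsacks. *IEEE Trans. Inf. Theory*, 1978.
- [MR07] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.
- [MX10] M. Mahmoody, D. Xiao. On the power of randomized reductions and the checkability of SAT. CCC 2010.
- [Ven22] P. Venkat. Efficient algorithms for certifying lower bounds on the discrepancy of random matrices. arXiv:2211.07503, 2022.
- [VV25] N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.
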